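# One Corrector Step Is Exactly Enough: Sharp Prompt-Adherence Bounds for Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how reliably guided diffusion samplers follow their prompt, in the worst case over data. Bradley and Nakkiran (2024) showed that classifier-free guidance (CFG) with DDPM at scale $\gamma$ is a DDIM predictor followed by one Langevin step toward a gamma-powered distribution of exponent $\gamma'=2\gamma-1$. We prove that this amount of correction is exactly critical. With $K$ corrector steps, exact scores and continuous time, the worst-case probability of a sample with $p(c|x)\le\delta\,p(c)$ has exponent
$$\kappa=1+(\gamma'-1)\min(K,1)$$
in $\delta$. The upper bound $\delta^\kappa$ holds for all data in every dimension. A single one-dimensional example matches it up to logarithms for every $\gamma'$ and $K$. For CFG we find the worst-case probability exactly: it is $\delta^{2\gamma-1}$ with DDPM, and $\delta^\gamma$ with DDIM.

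## 1 Introduction

Classifier-free guidance (Ho and Salimans, 2022) is used to make a diffusion model follow its prompt $c$. A natural measure of success is the ratio
$$r(x):=\frac{p(c|x)}{p(c)}=\frac{p(x|c)}{p(x)}.$$
If $r(x)\le\delta<1$, then seeing the sample makes the prompt at least $1/\delta$ times less plausible than it was a priori. We call such a sample a *$\delta$-failure*.

CFG is usually motivated by the gamma-powered distribution $p_\gamma\propto p\,r^\gamma$, under which failures are rare. For $\gamma\ge1$, Jensen's inequality gives $\mathbb E_{p_\gamma}[r^{-\gamma}]=1/\mathbb E_p[r^\gamma]\le1$. Hence a $\delta$-failure has probability at most $\delta^\gamma$, whatever the data.

However, Bradley and Nakkiran (2024) showed that CFG does not sample $p_\gamma$. Its DDIM and DDPM variants also disagree: on their Gaussian example, DDIM is exponentially sharper. They then introduced predictor-corrector guidance (PCG), which follows each conditional DDIM step with $K$ Langevin steps toward a noisy gamma-powered distribution of exponent $\gamma'$. They proved that $\mathsf{CFG}_{\mathsf{DDPM}}$ is PCG with $K=1$, $\gamma'=2\gamma-1$ and one particular step size.

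This is an identity between update rules, and a single Langevin step does not mix. So it is unclear what the exponent $2\gamma-1$ says about the samples. Does the output inherit any guarantee from the corrector's target? Would more steps give a better guarantee, or would a shorter step suffice? Does the sharper DDIM variant do at least as well? For failure probabilities, the answers are in the following table.

| Sampler | Worst-case probability of a $\delta$-failure |
|---|---|
| PCG, $K\le1$ | exactly $\delta^{1+K(\gamma'-1)}$ |
| PCG, $K>1$ | $\delta^{\gamma'}$, up to logarithmic factors |
| $\mathsf{CFG}_{\mathsf{DDPM}}$ | exactly $\delta^{2\gamma-1}$ |
| $\mathsf{CFG}_{\mathsf{DDIM}}$ | exactly $\delta^{\gamma}$ |

Here a fractional $K$ means a proportionally shorter Langevin step. Our contributions are as follows.

1. We construct one data distribution on $\mathbb R$ that attains the worst-case exponent for all of these samplers at once. On it, DDIM needs scale $2\gamma-1$ to reach the exponent that DDPM has at scale $\gamma$.
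2. For $K\le1$, which includes both variants of CFG, a second construction gives the exact worst case for every $\delta\in(0,1)$.
3. We show that schedules do not improve the exponent. No schedule of corrector steps exceeds $\gamma'$, and no schedule of noise levels and scales at most $\gamma$ exceeds $2\gamma-1$.
4. We prove the matching guarantee $\mathbb E[r^{-\kappa}]\le1$ for arbitrary data. Away from DDPM, the dynamics of $r$ contain an uncontrolled curvature term. We cancel it by applying Itô's formula in both directions of time.

## 2 Preliminaries

### 2.1 Diffusion

A *data distribution* is any joint law of $x\in\mathbb R^d$ and a label, together with a label value $c$ of probability $\alpha:=p(c)>0$. We assume no density, moments or bounded support.

We use the variance-exploding process, so $p_t$ and $p_t(\cdot|c)$ are the data laws convolved with $\mathcal N(0,tI)$. The variance-preserving process differs by a rescaling and a time change, which preserve $r$ and all sampler parameters. Write
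$$r_t(x)=\frac{p_t(x|c)}{p_t(x)}\le\frac1\alpha,\qquad h_t=\log r_t,\qquad U_t=\log p_t,\qquad p_{t,\gamma}\propto p_t\,r_t^\gamma .$$
Let $\phi_v$ be the density of $\mathcal N(0,v)$, and let $\xi$ denote a standard normal variable.

### 2.2 Guided Samplers

For $\gamma\ge1$ and $K\ge0$, consider the reverse-time equation
$$dx=-\frac{1+K}{2}\,\nabla\log p_{t,\gamma}(x)\,dt+\sqrt K\,d\bar w. \tag{1}$$
This is the sampler family of Karras et al. (2022), run with the CFG score. The case $K=0$ is $\mathsf{CFG}_{\mathsf{DDIM}}$, and $K=1$ is $\mathsf{CFG}_{\mathsf{DDPM}}$. We call $b_t=\frac{1+K}2\nabla\log p_{t,\gamma}$ the *denoising drift*.

For $K>0$, define $\gamma'$ by $(1+K)\gamma=1+K\gamma'$. Then (1) reads
$$dx=\underbrace{-\tfrac12\nabla\log p_t(x|c)\,dt}_{\text{predictor}}\ \underbrace{-\ \tfrac K2\nabla\log p_{t,\gamma'}(x)\,dt+\sqrt K\,d\bar w}_{\text{corrector}}. \tag{2}$$
This is continuous-time PCG with $K$ Langevin steps of the size chosen by Bradley and Nakkiran, or with one step $K$ times as long. At $K=1$, the equality of (1) and (2) is their Theorem 3.

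We abbreviate $g=(1+K)\gamma$ and $a=(1+K)(\gamma-1)$, so that $a=K(\gamma'-1)$ when $K>0$. The exponent of interest is
$$\kappa:=\gamma+(\gamma-1)\min(K,1/K)=\min(1+a,\ \gamma'). \tag{3}$$
At $K=0$ this means $\kappa=\gamma=1+a$.

### 2.3 The Ideal Sampler

Starting (1) at a large time $T$ removes initialization error.

**Lemma 1.** *Fix $t>0$. As $T\to\infty$, the law of $x_t$ converges in total variation to a density $q_t$. The limit is the same whether $x_T$ has law $\mathcal N(0,TI)$, $p_T$ or $p_T(\cdot|c)$. Moreover:*

*(a) $q_t\le p_t\,r_t^\gamma$.*

*(b) Suppose $\nabla\cdot\big(p_s(x|c)\nabla h_s(x)\big)\le\ell(s)\,p_s(x|c)$ for all $x$ and all $s\ge t$, where $\ell$ is integrable. Then*
$$q_t\ge \exp\Big(-\frac a2\int_t^\infty\ell(s)\,ds\Big)\,p_t(\cdot|c).$$

The *ideal sampler* is the solution of (1) with marginals $q_t$. Parts (a) and (b) come from path-integral formulas of the kind found by Skreta et al. (2025) and, for $K=0$, by Jiang and Ma (2026). Appendix B.2 gives a proof in our generality.

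## 3 Limits of Guidance

We first show that no exponent above $\kappa$ is possible, even for one fixed distribution.

**Theorem 1 (A common worst case).** *For every $\alpha\in(0,1)$ there is a data distribution on $\mathbb R$, with finite variance and $p(c)=\alpha$, such that the following holds for all $\gamma\ge1$ and $K\ge0$. The ideal sampler converges almost surely to a limit $x_0$, and for some $C=C(\alpha,\gamma,K)$ and all small $\delta$,*
$$\Pr[r_0(x_0)\le\delta]\ge\frac{\delta^\kappa}{\log^C(1/\delta)}.$$
*In particular, $\mathbb E[r_0(x_0)^{-k}]=\infty$ for every $k>\kappa$.*

Between DDIM and DDPM, we can identify the worst case exactly.

**Theorem 2 (Exact failure probability).** *For $\gamma\ge1$, $0\le K\le1$ and $0<\delta<1$,*
$$\sup\ \Pr_{x\sim q_t}[r_t(x)\le\delta]=\delta^\kappa,$$
*where the supremum is over data distributions and $t>0$. It is already approached in dimension one.*

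Stopping at time $t$ is the same as running to time $0$ on data smoothed by $\mathcal N(0,tI)$. So Theorem 2 also describes complete runs on smooth data.

Bradley and Nakkiran suggest varying the number of corrector steps with time. Our third result limits what this can achieve.

**Theorem 3 (Schedules).** *Let $K_t\ge0$ be deterministic, bounded and piecewise continuous. Start from $p_T(\cdot|c)$ at any $T>0$, and run to time $0$.*

*(a) Use (2) with $K_t$ and a fixed $\gamma'\ge1$. On the data of Theorem 1, $\Pr[r_0(x_0)\le\delta]\ge\delta^{\gamma'}/\log^C(1/\delta)$ for small $\delta$.*

*(b) Fix $\gamma\ge1$. Use (1) with $K_t$ and any adapted scale $\gamma_t\in[0,\gamma]$. For every $\delta\in(0,1)$ there is a mixture of two Gaussians, depending only on $\gamma$ and $\delta$, on which*
$$\Pr[r_0(x_0)\le\delta]\ge\Pr\Big[\xi\ge\sqrt{2(2\gamma-1)\log(2/\delta)}\Big]=\delta^{2\gamma-1+o(1)}.$$

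The three constructions below prove the lower bounds. The upper bound in Theorem 2 is proved in Section 4.

### 3.1 Counterexample 1

The requested class is a standard Gaussian. The other class has a spike at the origin and polynomial tails:
$$p_0(x|c)=\phi_1(x),\qquad p_0=\alpha\phi_1+(1-\alpha)f,\qquad f(x)\propto\frac1{|x|\,(1+\log^2|x|)\,(1+x^2)} .$$
The density $f$ is even, decreasing in $|x|$, and has finite variance. Setting $r_0(0)=0$, we have
$$r_0(x)\le C\,|x|\,(1+\log^2|x|)\,(1+x^2)\,e^{-x^2/2}. \tag{4}$$
Here and below, $C$ denotes constants independent of $x,t,T,\delta$. A sample can therefore fail by landing in the spike or in the tails. These two events produce the two terms of the minimum in (3).

For $x\ge0$ we have
$$-x/t\le\partial_x\log p_t(x)\le0.$$
The left inequality holds because $e^{x^2/2t}p_t(x)$ is a positive mixture of the functions $\cosh(xy/t)$. For the right one, $p_0$ is a mixture of uniform laws on intervals $[-R,R]$, and $\phi_t(x+R)\le\phi_t(x-R)$.

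The denoising drift $b_t=\frac g2\,\partial_x\log p_t(x|c)-\frac a2\,\partial_x\log p_t$ is thus odd, and satisfies
$$-\frac{g}{1+t}\,x^2\ \le\ 2x\,b_t(x)\ \le\ \Big(\frac at-\frac g{1+t}\Big)x^2. \tag{5}$$

We use two facts, both proved in Appendix A.

* **Comparison.** Replacing $b_t$ by the linear drift on the right of (5) makes $|x_t|$ stochastically larger. Using the one on the left makes it stochastically smaller. This holds whenever the initial magnitudes are ordered in the same way.
* **Final stretch.** The limit $x_0$ exists. For $t\le1$, conditionally on any $x_t$ with $|x_t|\le\sqrt t$, we have $|x_0|\le C\sqrt{t\log(e/t)}$ with probability at least $3/4$.

Start from $x_T\sim\mathcal N(0,1+T)$, and put $L=\log(1/\delta)$.

**The spike.** With the upper linear drift, the process is a centered Gaussian. Its variance solves
$$-v'=\Big(\frac at-\frac g{1+t}\Big)v+K,\qquad v(T)=1+T.$$
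Let $I(s)=s^a(1+s)^{-g}$. Since $g-a=1+K$, we have $I(s)\le(1+s)^{-1-K}$, and so
$$I(t)v(t)=(1+T)I(T)+K\int_t^TI(s)\,ds\le1 .$$
Thus $v(t)\le2^gt^{-a}$ for $t\le1$, uniformly in $T$. By comparison and Lemma 1, the ideal sampler satisfies
$$\Pr\big[|x_t|\le\sqrt t\,\big]\ge\Pr\big[|\xi|\le2^{-g/2}t^{(1+a)/2}\big]\ge t^{(1+a)/2}/C .$$

Choose $\sqrt t=\delta/L^3$. By the final-stretch bound, $|x_0|\le C\delta L^{-5/2}$ with probability at least $(\delta/L^3)^{1+a}/C$. On this event, (4) gives $r_0(x_0)\le C\delta L^{-1/2}\le\delta$ for small $\delta$. Hence
$$\Pr[r_0(x_0)\le\delta]\ge\delta^{1+a}/L^C. \tag{6}$$

**The tails.** Let $K>0$. Run the lower linear drift from $x_T/\sqrt{\gamma'}$. Its variance solves $-v'=-gv/(1+t)+K$. Since $g=1+K\gamma'$, the solution is
$$v(t)=(1+t)/\gamma',$$
which does not depend on $K$. By comparison, and letting $T\to\infty$ and $t\to0$,
$$\Pr[|x_0|\ge R]\ge\Pr\big[|\xi|\ge R\sqrt{\gamma'}\,\big].$$

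Take $R^2=2L+6\log L$. For small $\delta$ and $|x|\ge R$, (4) gives $r_0(x)\le R^4e^{-R^2/2}\le\delta$. Hence
$$\Pr[r_0(x_0)\le\delta]\ge\frac{e^{-\gamma'R^2/2}}{CR}\ge\delta^{\gamma'}/L^C. \tag{7}$$

Equations (6) and (7) prove Theorem 1. The tail argument is valid at every finite $T$, and $(1+t)/\gamma'$ solves the variance equation for every schedule $K_t\ge0$. This proves Theorem 3(a). ∎

### 3.2 Counterexample 2

To get the exact constant, we make the two classes separate very slowly. Let $0<\varepsilon<1$. The requested class has prior $\alpha=\varepsilon$ and density
$$\pi(y)=\tfrac\varepsilon2|y|^{\varepsilon-1}\quad\text{on }[-1,1].$$
The other class is a point mass at $0$.

We first check the hypothesis of Lemma 1(b). Put
$$E(y)=e^{xy/t-y^2/2t},\qquad\Lambda(x)=\frac{p_t(x|c)}{\phi_t(x)}=\int E(y)\pi(y)\,dy,\qquad\rho(x)=p_t(c|x).$$
Primes denote $x$-derivatives. We have $r_t=\Lambda/(\varepsilon\Lambda+1-\varepsilon)$, so $h'=(1-\rho)\Lambda'/\Lambda$ and $\rho'=\rho h'$. Therefore
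$$\frac{(p_t(x|c)\,h')'}{p_t(x|c)}=(1-\rho)\frac{\Lambda''-x\Lambda'/t}{\Lambda}-\rho(1-\rho)\Big(\frac{\Lambda'}\Lambda\Big)^2 .$$
The numerator of the first term can be written in two ways:
$$\Lambda''-\frac xt\Lambda'=\frac1{t^2}\int(y^2-xy)E\,\pi\,dy=-\frac1t\int(\partial_yE)\,y\,\pi\,dy .$$

The middle expression is at most $\Lambda/t^2$, because $y^2\le1$ and $x\int yE\pi\,dy\ge0$ by symmetry. In the last expression, integrate by parts using $\partial_y(y\pi)=\varepsilon\pi$. The result is
$$\frac\varepsilon t\Big(\Lambda-\frac{E(1)+E(-1)}2\Big)\le\frac\varepsilon t\Lambda.$$
So Lemma 1(b) applies with $\ell(s)=\min(\varepsilon/s,\,1/s^2)$.

Fix $\eta\in(0,\delta)$ and $R>0$, and stop at $t=\eta^{2/\varepsilon}$. Then $\int_t^\infty\ell=\varepsilon\log\frac e{\varepsilon t}$, so
$$q_t\ge\eta^a\,(\varepsilon/e)^{a\varepsilon/2}\,p_t(\cdot|c).$$

Let $J=\{|x|\le(R+1)\sqrt t\}$. Since $\pi$ gives mass $t^{\varepsilon/2}=\eta$ to $[-\sqrt t,\sqrt t]$, we have $p_t(J|c)\ge\eta\Pr[|\xi|\le R]$. For $x\in J$, the substitution $|y|=u\sqrt t$ gives
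$$r_t(x)\le\frac{\Lambda(x)}{1-\varepsilon}\le\frac\eta{1-\varepsilon}\int_0^\infty\varepsilon u^{\varepsilon-1}e^{(R+1)u-u^2/2}\,du\ \longrightarrow\ \eta\qquad(\varepsilon\to0).$$
For small $\varepsilon$, every point of $J$ is therefore a $\delta$-failure, and
$$\liminf_{\varepsilon\to0}\ \Pr_{x\sim q_t}[r_t(x)\le\delta]\ge\eta^{1+a}\Pr[|\xi|\le R].$$
Let $R\to\infty$ and $\eta\to\delta$. Since $1+a=\kappa$ for $K\le1$, this is the lower bound in Theorem 2. ∎

### 3.3 Counterexample 3

For Theorem 3(b), the two-cluster mixture of Bradley and Nakkiran suffices. We use a pathwise comparison, in the spirit of Wu et al. (2024).

Take equally likely classes $\mathcal N(\pm\mu,1)$ with $\mu>0$, and request the one at $+\mu$. Then $0\le h_t'\le2\mu/(1+t)$. With $\mu'=(2\gamma-1)\mu$, the denoising drift satisfies
$$\frac{1+K_t}2\Big(\frac{\mu-x}{1+t}+(\gamma_t-1)h_t'(x)\Big)\le\frac{1+K_t}2\cdot\frac{\mu'-x}{1+t}.$$

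Let $y_t$ follow the drift on the right, with the same noise, from $y_T=x_T+\mu'-\mu$. This is an exact sampler for $\mathcal N(\mu',1)$, so $y_t\sim\mathcal N(\mu',1+t)$. The noise cancels in $y_t-x_t$, and an integrating factor gives $x_t\le y_t$.

We have $r_0(x)\le2e^{2\mu x}$. Choose $\mu$ so that $2\mu\mu'=\log(2/\delta)$. Then $y_0\le-\mu'$ forces a $\delta$-failure. This event has probability $\Pr[\xi\ge2\mu']$, and $(2\mu')^2=2(2\gamma-1)\log(2/\delta)$. ∎

## 4 One Corrector Step Is Enough

We now show that no data distribution has a smaller exponent than these examples.

### 4.1 Warm-up: DDPM

Both $U_t$ and $U_t+h_t$ are logarithms of solutions of the heat equation. Hence
$$\partial_tU=\tfrac12\big(\Delta U+|\nabla U|^2\big),\qquad\partial_th=\tfrac12\Delta h+\nabla U\cdot\nabla h+\tfrac12|\nabla h|^2. \tag{8}$$
Let $H=\Delta h+\nabla U\cdot\nabla h$. In denoising time $\tau=T-t$, Itô's formula along (1) gives
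$$dh=\Big(\frac{K-1}2H+\frac{g-1}2|\nabla h|^2\Big)d\tau+\sqrt K\,\nabla h\cdot dW. \tag{9}$$

At $K=1$ the term $H$ disappears, and (9) is Lemma 1 of Azangulov et al. (2025). It shows that $r^{-(2\gamma-1)}$ is a local martingale, which explains the exponent for DDPM. For $K\ne1$, the term $H$ has no definite sign and we have no bound on it. We need a second equation to eliminate it.

### 4.2 Both Directions of Time

We use the forward-backward martingale decomposition of Lyons and Zheng (1988), adapted to a law that changes with time.

Fix $K>0$ and $0<t<T$. Let $\mathbb P$ be the path law of the *unconditional* sampler, meaning (1) with $\gamma=0$, started from $p_T$. Under $\mathbb P$, the same path read in increasing time solves
$$dx=\frac{K-1}2\nabla U_s\,ds+\sqrt K\,dW',\qquad x_t\sim p_t, \tag{10}$$
where $W'$ is a Brownian motion independent of $x_t$. This is classical time reversal (Anderson, 1982; Haussmann and Pardoux, 1986). Appendix B.1 verifies it for arbitrary data.

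Let $N$ be the Itô integral of $\nabla h$ against $W$ in the denoising direction. Let $M$ be the Itô integral of $\nabla h$ against $W'$ in the noising direction. Put
$$D=h_t(x_t)-h_T(x_T),\qquad S=\int_t^TH\,ds,\qquad V=\int_t^T|\nabla h|^2\,ds.$$
The integrals $N$ and $M$ belong to different filtrations, but they have the same quadratic variation $V$. For real $z$, define
$$\mathcal E_N(z)=e^{zN-z^2V/2},\qquad\mathcal E_M(z)=e^{zM-z^2V/2}.$$
By Girsanov's theorem (Appendix B), $\mathbb E_{\mathbb P}[\mathcal E_N(z)\mid x_T]=1$ and $\mathbb E_{\mathbb P}[\mathcal E_M(z)\mid x_t]=1$.

**Lemma 2.** *Let $A=\frac{1+K}{2\sqrt K}$ and $B=\frac{1-K}{2\sqrt K}$. Then, $\mathbb P$-almost surely,*
$$D=AN+BM-\tfrac12V. \tag{11}$$
*The guided sampler (1), started from $p_T$, has path density $\mathcal E_N(\gamma A)$ with respect to $\mathbb P$.*

*Proof.* Apply (9) with $\gamma=0$, and then apply Itô's formula along (10), using (8). This gives
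$$D=\sqrt K\,N+\frac{K-1}2S-\frac V2,\qquad-D=\sqrt K\,M+\frac{K+1}2S+\frac V2. \tag{12}$$
Multiply the first equation by $K+1$, subtract $K-1$ times the second, and divide by $2K$. The term $S$ cancels, leaving (11). Guidance adds the drift $\sqrt K\,\gamma A\nabla h$, so the second claim is Girsanov's theorem. ∎

**Theorem 4 (Universal guarantee).** *For every data distribution, $\gamma\ge1$, $K\ge0$ and $t>0$,*
$$\mathbb E_{x\sim q_t}\left[\Big(\frac{p(c)}{p_t(c|x)}\Big)^{\kappa}\right]\le1 .$$
*In particular, a $\delta$-failure has probability at most $\delta^\kappa$.*

*Proof.* For $K=0$, Lemma 1(a) gives $\int q_tr_t^{-\gamma}\le\int p_t=1$.

Let $K>0$, and start the guided sampler from $p_T$. By Lemma 2,
$$\mathbb E\big[e^{-\kappa D}\big]=\mathbb E_{\mathbb P}\exp\Big(-(\kappa-\gamma)AN-\kappa BM-\tfrac12(\gamma^2A^2-\kappa)V\Big). \tag{13}$$
Set $u=(\kappa-\gamma)A\ge0$, $v=\kappa|B|$ and $z=u+v$. With $m=\min(K,1/K)$, we have
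$$A=\frac{1+m}{2\sqrt m},\qquad A+|B|=\frac1{\sqrt m},\qquad\kappa=\gamma(1+m)-m.$$
Hence $z=\kappa/\sqrt m-\gamma A$, and
$$z^2=\gamma^2A^2+\frac\kappa m\big(\kappa-\gamma(1+m)\big)=\gamma^2A^2-\kappa .$$

If $z=0$, the integrand in (13) is $1$. Otherwise, choose $\sigma=\pm1$ with $B=\sigma|B|$. The integrand equals
$$\mathcal E_N(-z)^{u/z}\,\mathcal E_M(-\sigma z)^{v/z}\ \le\ \frac uz\,\mathcal E_N(-z)+\frac vz\,\mathcal E_M(-\sigma z),$$
and the right side has mean one. In both cases,
$$\mathbb E\Big[\big(r_T(x_T)/r_t(x_t)\big)^\kappa\Big]\le1 .$$
As $T\to\infty$, we have $r_T(x_T)\to1$ in probability (Appendix B.2), and the law of $x_t$ tends to $q_t$. Fatou's lemma gives the moment bound, and Markov's inequality gives the tail bound. ∎

This completes the proof of Theorem 2. By Fatou's lemma again, the guarantee extends to $t=0$ whenever $r_t(x_t)\to r_0(x_0)$ almost surely. That holds in Counterexample 1, where $r$ is jointly continuous on $[0,\infty)\times\mathbb R$. So the failure exponent on that example is exactly $\kappa$.

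As a check, consider the Gaussian pair of Bradley and Nakkiran, $p_0=\mathcal N(0,2)$ and $p_0(\cdot|c)=\mathcal N(0,1)$. Here $r_0=\sqrt2\,e^{-x^2/4}$, so the pair can be realized by a label with $\alpha=1/\sqrt2$. For an output $\mathcal N(0,v)$, Theorem 4 says that $v\le(2-2^{1-\kappa})/\kappa$. At $\kappa=2\gamma-1$, the right side is exactly the DDPM variance that they computed. Their formula is thus a case of equality.

## 5 Discussion and Related Works

### 5.1 What the Corrector Buys

Equation (3) can be read with either parameter held fixed.

**Fixed corrector target $\gamma'$.** The exponent grows linearly with $K$ until $K=1$, where it reaches the exponent $\gamma'$ of the target itself. After that it is constant. Even an exact sample from $p_{0,\gamma'}$ does no better, since in Counterexample 1 we have $\int p_0r_0^{\gamma'-k}=\infty$ for every $k>\gamma'$. Bradley and Nakkiran chose their step size to reproduce the noise of DDPM. For $\gamma'>1$, it is also the smallest step size that inherits the full guarantee.

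**Fixed CFG scale $\gamma>1$.** The exponent is invariant under $K\mapsto1/K$, and DDPM is its unique maximizer. The deterministic sampler has only exponent $\gamma$. The greater sharpness of DDIM on their Gaussian example therefore does not carry over to worst-case prompt adherence.

### 5.2 Earlier Guarantees

Wu et al. (2024) prove that guidance raises classifier confidence on certain Gaussian mixtures. Cao et al. (2026) prove convergence to the support of the requested class when the classes have disjoint compact convex supports. Metzer et al. (2026) bound the mean gain in $\log r$ in terms of a relative-entropy cost.

The closest results hold for general data. Li and Jiao (2025) show that guided DDPM decreases the mean of $1/r$. Azangulov et al. (2025) show that $1/r$, multiplied by an exponential of the guidance energy, is a supermartingale under DDPM, and they deduce a high-probability bound. Both concern the first negative moment and $K=1$.

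Two cases of our upper bound follow quickly from known identities. The case $K=1$ follows from the Itô formula of Azangulov et al., as in Section 4.1. The case $K=0$ follows from the density formula of Jiang and Ma (2026). For other $K$, the corresponding density bound, Lemma 1(a), gives only exponent $\gamma$. To our knowledge, the exponent $\kappa$ for those $K$, the transition at $K=1$, and the matching lower bounds are new.

### 5.3 Open Questions and Limitations

Our results assume exact scores and continuous time. With learned scores or coarse steps, extra corrector steps may help for other reasons. They may also improve features of the output that the failure exponent does not measure.

We study only $\delta<1$. No distribution-free guarantee exists for $\delta\ge1$, since $r\equiv1$ when the label is independent of $x$.

For $K>1$, a polylogarithmic gap remains between Theorems 1 and 4. The construction for Theorem 2 lets $p(c)\to0$. For a fixed prior we have determined the exponent, but not the best constant.

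## 6 Conclusion

The exponent $2\gamma-1$ in the predictor-corrector form of CFG has a direct meaning for the samples: the worst-case probability of a $\delta$-failure under $\mathsf{CFG}_{\mathsf{DDPM}}$ is exactly $\delta^{2\gamma-1}$. For $\gamma>1$, a shorter corrector step lowers this exponent, and so does switching to DDIM. Additional corrector steps toward the same target cannot raise it.

## A Counterexample Details

### A.1 A Score Bound

Let $\nu_s=\nu*\mathcal N(0,sI)$ for any probability measure $\nu$ on $\mathbb R^d$. Then $\nabla\log\nu_s(x)=\mathbb E[y-x\mid x]/s$, where $y$ is the clean point. Also,
$$\mathbb E\big[e^{|y-x|^2/2s}\mid x\big]=\frac1{(2\pi s)^{d/2}\nu_s(x)}.$$
Jensen's inequality gives the standard bound
$$|\nabla\log\nu_s(x)|^2\le\frac2s\log\frac1{(2\pi s)^{d/2}\nu_s(x)}. \tag{14}$$
If $\nu(|y|\le R)\ge\frac12$, the logarithm is at most $\log2+(|x|+R)^2/2s$. So all scores in this paper are smooth and grow at most linearly in $x$, uniformly on compact time intervals in $(0,\infty)$. In particular, (1) and (10) have unique nonexplosive solutions.

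### A.2 The Final Stretch

In Counterexample 1, $p_s(x)\ge\alpha(4\pi)^{-1/2}e^{-x^2/2}$ for $s\le1$. By (14),
$$|b_s(x)|\le Cs^{-1/2}\Big(|x|+\sqrt{\log(e/s)}\Big).$$
Let $W^*$ be the largest displacement of the driving Brownian motion during the run from time $t\le1$ to time $0$. Grönwall's inequality gives
$$\sup_{0<s\le t}|x_s|\le C\Big(|x_t|+\sqrt{t\log(e/t)}+W^*\Big).$$
The drift is therefore integrable along the path, so $x_0$ exists. The variable $W^*$ is independent of $x_t$, and Kolmogorov's inequality gives $\Pr[W^*\le2\sqrt t]\ge3/4$. The same argument gives existence of $x_0$ for a bounded schedule $K_t$.

### A.3 Comparison

We use the following theorem (Karatzas and Shreve, 1991, Proposition 5.2.18). Consider two scalar SDEs with continuous coefficients, the same Brownian motion, and the same $\frac12$-Hölder diffusion coefficient. Suppose their drifts and initial values are ordered in the same way, and one drift is Lipschitz. Then the solutions remain ordered almost surely.

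Since $b_s$ is odd, $Y=x^2$ solves, in denoising time,
$$dY=\big(2\sqrt Y\,b_s(\sqrt Y)+K\big)\,d\tau+2\sqrt{KY}\,d\beta,$$
where $\beta=\int\operatorname{sgn}(x)\,dW$ is a Brownian motion (take $\operatorname{sgn}0=1$). Extend the coefficients to negative $Y$ by replacing $Y$ with $Y^+$.

For a linear drift in place of $b_s$, the corresponding equation has a Lipschitz drift. It has a unique strong solution driven by $\beta$, distributed as the square of the linear process. By (5), the comparison theorem applies on every interval $[t,T]$ with $t>0$. For a piecewise continuous schedule, apply it on each piece.

## B The Guided SDE

We use Girsanov's theorem in the following form (Karatzas and Shreve, 1991, Corollary 3.5.16 and Section 5.3). On a compact time interval, let $b$ and $\tilde b$ be smooth drifts of linear growth. Let both diffusions have noise $\sqrt K\,dW$, with $K>0$, and the same starting point. Then the second path law has density $\exp(\int u\cdot dW-\frac12\int|u|^2)$ with respect to the first, where $u=(\tilde b-b)/\sqrt K$. In particular, this density has mean one. Appendix A.1 verifies the hypotheses.

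### B.1 Time Reversal

Let $\mathbb L$ be the path measure on $[t,T]$ of Brownian motion with variance rate $K$ and Lebesgue initial measure. It is invariant under time reversal.

Put $\sigma=1$ for the process (10), and $\sigma=-1$ for the unconditional denoising process. In its own direction of time, each has drift $\lambda\nabla U$ with $\lambda=(K-\sigma)/2$. By Girsanov's theorem and Itô's formula, its log-density with respect to $\mathbb L$ is
$$U_{\rm start}+\frac\lambda K\big(U_{\rm end}-U_{\rm start}\big)-\int_t^T\Big(\frac{\sigma\lambda}K\partial_sU+\frac\lambda2\Delta U+\frac{\lambda^2}{2K}|\nabla U|^2\Big)ds .$$
By (8), for either sign this equals
$$\frac{K+1}{2K}U_t(x_t)+\frac{K-1}{2K}U_T(x_T)-\frac{K^2-1}{4K}\int_t^T\Big(\Delta U+\tfrac12|\nabla U|^2\Big)ds .$$
So the two path laws coincide.

### B.2 Proof of Lemma 1

Let $Q_{T,t}$ be the transition kernel of (1) from time $T$ to time $t$. We first prove two inequalities between measures, the second under the hypothesis of part (b):
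$$(p_Tr_T^\gamma)\,Q_{T,t}\le p_tr_t^\gamma,\qquad(p_Tr_T)\,Q_{T,t}\ge e^{-\frac a2\int_t^T\ell}\,p_tr_t. \tag{15}$$
That hypothesis says $H+|\nabla h|^2\le\ell$, so $S+V\le\int_t^T\ell$ on every path.

**The case $K>0$.** We use Lemma 2, whose proof does not rely on Lemma 1. From (11) and $A^2-B^2=1$,
$$r_T(x_T)^\gamma\,\mathcal E_N(\gamma A)=r_t(x_t)^\gamma\,\mathcal E_M(-\gamma B)\,e^{-\gamma(\gamma-1)V/2}.$$
Adding the two equations in (12) gives $N=-M-\sqrt K\,S$. Combine this with the second equation in (12) and the identity $(\sqrt K-\gamma A)^2=\gamma^2A^2-1-a$. We obtain
$$r_T(x_T)\,\mathcal E_N(\gamma A)=r_t(x_t)\,\mathcal E_M(\sqrt K-\gamma A)\,e^{-a(S+V)/2}.$$
In each identity, bound the last factor, multiply by an indicator of $x_t$, and take expectations under $\mathbb P$. Since $x_t\sim p_t$ and $\mathcal E_M$ has conditional mean one given $x_t$, this proves (15).

**The case $K=0$.** The flow is a diffeomorphism. Define $D$, $S$ and $V$ along its trajectories, and let $q$ be a transported density. The continuity equation and (8) show that $\log(q/p)$ changes by $-\gamma S/2$ from time $T$ to time $t$. By (9), $D=-S/2+(\gamma-1)V/2$. Hence $\log\frac q{pr^\gamma}$ changes by $-\gamma(\gamma-1)V/2$, and $\log\frac q{pr}$ changes by $-a(S+V)/2$. These are the formulas of Jiang and Ma (2026), and they give (15).

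**The limit $T\to\infty$.** For fixed $y$, the total variation distance between $\mathcal N(y,TI)$ and $\mathcal N(0,TI)$ tends to zero. By dominated convergence, so do the distances of $p_T$ and $p_T(\cdot|c)$ from $\mathcal N(0,TI)$. Thus $\int|r_T-1|\,p_T\to0$. Since $r_T\le1/\alpha$, also $\int|r_T^\gamma-1|\,p_T\to0$.

By the first inequality in (15) and the Markov property, the measures $(p_Tr_T^\gamma)Q_{T,t}$ decrease as $T$ grows. Their masses tend to one. They therefore converge in total variation to a probability density $q_t\le p_tr_t^\gamma$, which proves (a). Markov kernels contract total variation, so the three initializations in the lemma give the same limit. Passing to the limit in the second inequality of (15) proves (b). ∎
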